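# Principal Curves Without a Smoothness Assumption

Claude

*Autonomous unpublished manuscript*

Hastie and Stuetzle proved that an infinitely differentiable curve is self-consistent exactly when it is a critical point of the expected squared distance. This article shows that in the plane, regularity is a consequence of being critical. If the density is positive and locally Lipschitz, a critical simple curve that is assumed only to be continuous has locally finite length and locally bounded curvature. Under a tail condition its curvature is locally Lipschitz. This is the best possible conclusion, because every simple closed curve with Lipschitz curvature is critical for some such density. A critical curve that may intersect itself, and does not fill the plane, traces a locally finite network whose arcs meet at equal angles. The proofs rest on a comparison of envelopes of discs and on a monotonicity formula. Spirals of infinite length show that regularity can fail for Hölder densities in the plane, and for Lipschitz densities in every higher dimension.

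KEY WORDS: Critical point; Junction; Monotonicity formula; Regularity; Self-consistency.

## 1. INTRODUCTION

Suppose that a distribution in the plane is summarized by a curve, and that the summary is scored by the expected squared distance from an observation to the curve. Hastie and Stuetzle (1989), hereafter HS, call the curve *principal* if each of its points is the mean of the observations nearest to it. Their main theorem (HS, Proposition 4) identifies the principal curves with the critical points of the score.

That theorem starts from a unit-speed $C^\infty$ curve with finite length in every ball. The score, however, makes sense for a continuous curve. It contains no derivative and no roughness penalty, so nothing visible prevents a critical curve from winding infinitely often about a point or from being nowhere differentiable.

We show that in the plane this does not happen. There are three reasons.

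1. If an empty disc touches the curve on one side, an empty disc of comparable size must touch it on the other. Otherwise the observations could not balance.
2. The curve cannot bend sharply toward the side on which it has less room. This rules out small wiggles on a nearly straight piece.
3. Under magnification the curve can only become sparser, up to a small error. It therefore looks, at small scales, like a line or a star.

Section 3 states the resulting stronger form of the HS theorem, and Section 5 shows that it is sharp.

## 2. SELF-CONSISTENCY FOR CONTINUOUS CURVES

### 2.1 Paths and Projections

Throughout, $X$ is a random vector in $\mathbf R^p$, $p\ge2$, with density $h$ and $E|X|^2<\infty$.

A *path* is a continuous nonconstant map $f:\Lambda\to\mathbf R^p$ under which compact sets have compact preimages. Here $\Lambda$ is a circle or a closed, possibly unbounded, interval. The path is *simple* if it is one-to-one. Its *trace* $f(\Lambda)$ is closed and has no isolated points. The curves of HS are simple paths, by their Lemma 5.1. We write $C^{k,1}$ for functions with a Lipschitz $k$th derivative.

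For a nonempty closed set $S$, let $d(x)$ be the distance from $x$ to $S$, and put

$$u(x)=\tfrac12\big(|x|^2-d(x)^2\big)=\max_{y\in S}\big(\langle x,y\rangle-\tfrac12|y|^2\big).\tag{1}$$

The function $u$ is convex, and every point of $S$ nearest to $x$ is a subgradient at $x$. Hence almost every $x$ has a unique nearest point $Px=\nabla u(x)$.

### 2.2 Critical Points

*Definition 1.* The set $S$ is *self-consistent* if $E(X\mid PX)=PX$, that is, if

$$\int\langle x-Px,\xi(Px)\rangle\,h(x)\,dx=0\tag{2}$$

for every bounded Borel vector field $\xi$.

*Definition 2.* Let $D^2(h,f)$ be the expected squared distance from $X$ to the trace of $f$. The path $f$ is *critical* if $D^2(h,f+tg)$ has derivative $0$ at $t=0$ for every $C^\infty$ map $g$ with $|g|\le1$ and $|g'|\le1$.

For the curves of HS these definitions agree with theirs.

*Proposition 1.* The trace of a critical path is self-consistent. A simple path with a self-consistent trace is critical.

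This is a preliminary, and its proof is essentially that of HS. For compactly supported distributions it follows from the first variation formula of Kobayashi, Hayase, and Kim (2024).

## 3. THE REGULARITY OF CRITICAL CURVES IN THE PLANE

Let $p=2$. A point $y\in S$ is *regular* if near $y$ the set $S$ is an embedded unit-speed $C^{1,1}$ arc with $y$ in its interior. It is a *junction of order* $k\ge3$ if near $y$ the set consists of $k$ otherwise disjoint arcs issuing from $y$, regular away from $y$ and $C^1$ up to $y$, whose consecutive tangents at $y$ make angles $2\pi/k$.

*Proposition 2.* Let $h$ be positive and locally Lipschitz on a connected open set $U\subseteq\mathbf R^2$. Let $S$ be a self-consistent closed set that has no isolated point in $U$ and does not contain $U$. Then every point of $S\cap U$ is regular or a junction.

Thus each compact subset of $U$ contains finitely many junctions and a finite length of $S$. No regularity of $h$ is needed outside $U$, so uniform densities on domains are covered.

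At regular points the curvature $\kappa$ satisfies, almost everywhere, the *balance equation*

$$\int_{-b}^{a}v\,(1-\kappa v)\,h(y+vn)\,dv=0.\tag{3}$$

Here $n$ is the unit normal, and the points having $y$ as a nearest point are $y+vn$, $-b\le v\le a$. Distant observations enter (3), so for more smoothness we assume that

$$h\text{ is Lipschitz on }\mathbf R^2,\qquad h(x)+|\nabla h(x)|\le C(1+|x|)^{-5}\ \text{ a.e.}\tag{4}$$

*Proposition 3.* If (4) holds in addition to the assumptions of Proposition 2, then $S$ is a $C^{2,1}$ arc near each regular point in $U$.

Our main result follows.

*Proposition 4.* Let $h$ be positive and locally Lipschitz on $\mathbf R^2$. A simple path is critical if and only if it is a reparameterization of a self-consistent unit-speed curve that is locally $C^{1,1}$, has finite length in every disc, and has no endpoints. Under (4) this curve is locally $C^{2,1}$.

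*Proof.* Sufficiency is in Proposition 1. Conversely, the trace of a critical simple path is self-consistent and homeomorphic to $\Lambda$. It therefore has no interior, isolated points, or junctions. Apply Propositions 2 and 3 with $U=\mathbf R^2$. ∎

Propositions 1–3 are proved in the Appendix.

## 4. A MONOTONICITY FORMULA

This section holds for every $p$. Take the origin in $S$, so that $0\le u\le|x|^2/2$. Set $q=\langle x-Px,Px\rangle$. By (1),

$$q=u-\tfrac12|Px|^2=2u-\langle x,\nabla u\rangle.\tag{5}$$

Hence $q=0$ a.e. exactly when $u$ is homogeneous of degree 2, that is, when $S$ is a cone.

The magnified set $S_r=S/r$ is self-consistent for the weight $h_r(x)=h(rx)$. Denote its associated functions by $d_r,u_r,P_r,q_r$. With $\Phi(t)=(1-t)_+^3$, define

$$\rho(r)=\sup\{|x|:u_r(x)\le1\},\qquad G(r)=\int\big[\Phi(u_r)-\Phi(|x|^2/2)\big]h_r\,dx,$$

$$W(r)=\int\big[\Phi'(u_r)-\Phi'(u_r-q_r)\big]q_r\,h_r\,dx.$$

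Both integrands are nonnegative, since $\Phi$ is nonincreasing and convex. The quantity $G$ measures the sparseness of $S_r$, and $W$ its departure from a cone.

*Proposition 5.* Let $0$ be a boundary point of a self-consistent closed set $S$, and let $h$ be positive and Lipschitz near $0$. As $r\downarrow0$, one of the following holds:

- (I) $\rho(r)\to\infty$.
- (II) $\rho(r)$ stays bounded, $G(r)\to G_0\in(0,\infty)$, and $W(r)/r$ is integrable near $0$.

*Proof.* Choose $r_0$ so that $\log h$ has Lipschitz constant $L$ on $\bar B(0,r_0)$. The function $r\rho(r)=\sup\{|x|:u(x)\le r^2\}$ is nondecreasing. Either (I) holds or, as we now assume, $r\rho(r)<r_0$ for all small $r$.

Since $u_r(x)=u(rx)/r^2$, (5) gives $r\,\partial_ru_r=-q_r$. Equation (2) with $\xi(y)=\Phi'(|y|^2/2)y$ gives $\int\Phi'(u_r-q_r)q_rh_r=0$. Differentiating the locally Lipschitz function $G$, we obtain

$$G'(r)\le-W(r)/r+L\rho(r)G(r).\tag{6}$$

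We have $u_r\le1/2$ on the unit ball, and also at $x/2$ whenever $u_r(x)\le1$. The convex set $\{u_r\le1/2\}$ thus has volume at least $c\rho$, and so $\rho\le C(1+G)$. Also $G\le C\rho^p$, and $G>0$ because $0$ is a boundary point.

By (6), $\log[G/(1+G)]-Cr$ is nonincreasing. Hence $G$ has a limit in $(0,\infty]$ as $r\downarrow0$. An infinite limit gives (I). A finite limit gives (II), on integrating (6). ∎

## 5. EXAMPLES

A *$k$-star* is a union of $k$ equally spaced rays from the origin. By symmetry it is self-consistent for every rotationally symmetric planar density. Junctions of every order therefore occur in Proposition 2.

The next result shows that in Proposition 4 we cannot strengthen the conclusion $C^{2,1}$, replace Lipschitz by Hölder, or raise the dimension.

*Proposition 6.*

(a) A simple closed planar path is critical for some positive density satisfying (4) if and only if its trace is an embedded $C^{2,1}$ curve.

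(b) For every $\nu<1$ there is a positive density on $\mathbf R^2$, Hölder of order $\nu$ and with exponential tails, that has a critical simple path of infinite length in every neighborhood of the origin.

(c) For every $p\ge3$ and $M>0$ there is a positive Lipschitz density on $\mathbf R^p$, of order $O(|x|^{-M})$, that has such a path.

The constructions are in the Appendix.

## 6. DISCUSSION

The closest earlier work on self-consistent curves assumes that they are smooth. Duchamp and Stuetzle (1996a,b) showed that smooth planar principal curves are saddle points and derived the differential equation of which (3) is a version. Beinert, Bërdëllima, Gräf, and Steidl (2021) extended that equation to higher dimensions. First variation formulas for nonsmooth objects were given by Buttazzo, Mainini, and Stepanov (2009) and Kobayashi et al. (2024).

Regularity has been studied mainly for *minimizers* under a length constraint or penalty. Lu and Slepčev (2016) and Delattre and Fischer (2020) proved that optimal curves have finite total curvature. O'Brien, Kobayashi, and Kim (2025) and O'Brien (2026) determined the topology of optimal networks. Slepčev (2014) showed that average-distance minimizers can have corners even for smooth densities. These results use minimality and a bound on length, and neither is available here.

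Several of our tools are adapted from elsewhere. The scheme of monotonicity, magnification, and regularity of flat pieces comes from minimal surfaces (Allard 1972). Allard and Almgren (1981) is the model for proving that a tangent cone is unique. The defect of homogeneity in (5) also drives the formula of Weiss (1999) for the obstacle problem. Envelopes of touching test functions are standard for elliptic equations (Caffarelli and Cabré 1995), and estimates like (A.2) below go back to Federer (1959). Li and Nirenberg (2005) showed that cut distances such as $a$ and $b$ are Lipschitz for $C^{2,1}$ boundaries. Building densities in a tube around a curve is an idea of HS.

To our knowledge, Propositions 2–6 are new. They add two things.

- In the plane, smoothness and finite length become conclusions of the HS theorem, with the exact degree of smoothness.
- All singularities of planar self-consistent sets without isolated points are classified, for positive Lipschitz densities.

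We have not addressed existence. Also, the gradient of the density in Proposition 6(c) does not decay at infinity. Whether a condition like (4) restores regularity for $p\ge3$ is left open.

## APPENDIX: PROOFS OF PROPOSITIONS

### The First Variation

*Proof of Proposition 1.* Let $\lambda(x)$ be a Borel choice of nearest parameter for $f$. Let $\tilde d_t(x)$ be the distance to $f+tg$, attained at $\lambda_t(x)$. For a.e. $x$,

$$-2t\langle x-f(\lambda_t),g(\lambda_t)\rangle\le\tilde d_t^{\,2}-d^2\le-2t\langle x-Px,g(\lambda)\rangle+t^2.$$

If $f$ is critical, the upper bound, used for both signs of $t$, gives $E\langle X-PX,g(\lambda(X))\rangle=0$ for all $g$. Thus $E(X-PX\mid\lambda(X))=0$, which implies (2).

If $f$ is simple, compactness gives $\lambda_t(x)\to\lambda(x)$ wherever the nearest point is unique. Since $|\tilde d_t-d|\le|t|$, dominated convergence shows that the derivative is $-2E\langle X-PX,g(f^{-1}(PX))\rangle$. This vanishes under (2). ∎

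### Cells and the Balance Equation

Until the last subsection we make the assumptions of Proposition 2. The *cell* of $y\in S$ is the closed convex set $V_y=\{x:|x-y|=d(x)\}$. We have

$$y+v\in V_y\iff2\langle v,z-y\rangle\le|z-y|^2\ \text{ for all }z\in S.\tag{A.1}$$

If $x\in V_y$ and $0\le\tau<1$, then $y$ is the only nearest point to $x_\tau=y+\tau(x-y)$. If also $x'\in V_{y'}$, then $\langle x-x',y-y'\rangle\ge0$, whence

$$|x_\tau-x'_\tau|^2\ge\tau^2|x-x'|^2+(1-\tau)^2|y-y'|^2.\tag{A.2}$$

Call an open disc in $U$ *good* if $\sup h\le2\inf h$ on it.

*Lemma 2.1.* Let $y\in S\cap U$.

(a) The cell $V_y$ lies in a line.

(b) If $B(y,2r)$ is good, $|n|=1$, and $y+rn\in V_y$, then $y-rn/24\in V_y$.

*Proof.* (a) Since $y$ is not isolated, (A.1) shows that it is a boundary point of $V_y$. So $\langle x-y,e\rangle\ge0$ on $V_y$ for some unit vector $e$. If $V_y$ had interior points, (2) would fail for $\xi=e1_{\{y\}}$.

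(b) Fix $0<s<r$. Let $Y$ be the set of $z\in S\cap B(y,r)$ for which some unit vector $n(z)$ satisfies
$$z+sn(z)\in V_z,\qquad z-sn(z)/24\notin V_z.$$
The set $Y$ is $\sigma$-compact. By (a), $n(z)$ is unique and continuous on $Y$. Put
$$E=\{z+vn(z):z\in Y,\ 0<v<s/2\}.$$
By (A.2) with $\tau=1/2$, $P$ has Lipschitz constant 2 on $E$. So $\Psi(x)=Px-(x-Px)/12$ has Lipschitz constant $9/4$ there, and $d\circ\Psi\le d/12$.

The image $\Psi(E)$ covers the parts of the cells $V_z$, $z\in Y$, that lie opposite to $n(z)$. Hence (2), with $\xi(z)=n(z)1_Y(z)$, gives

$$\int_Ed\,h\le\int_{\Psi(E)}d\,h\le2\cdot\frac1{12}\Big(\frac94\Big)^2\int_Ed\,h=\frac{27}{32}\int_Ed\,h.$$

Thus $E$ is a null set.

Now let $x=y+r'n$ with $s<r'<r$. As $x'\to x$ we have $Px'\to y$ and $d(x')\to r'$. The nearby $x'$ with $Px'\in Y$ are mapped into $E$ by $x'\mapsto x'_\tau$, $\tau=s/(2r)$. This map has a Lipschitz inverse by (A.2), so those $x'$ form a null set. Letting $x'\to x$ outside that set gives $y-sn/24\in V_y$. Finally let $s\uparrow r$. ∎

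*Lemma 2.2.* Let $\gamma$ be an embedded unit-speed $C^{1,1}$ arc with unit normal $n$ and $\gamma''=\kappa n$. Suppose that for $s$ in a Borel set $Z$ we have $\gamma(s)\in S$ and
$$V_{\gamma(s)}=\{\gamma(s)+vn(s):-b(s)\le v\le a(s)\},$$
where $a,b\in[0,\infty]$. Then for a.e. $s\in Z$ we have $1-\kappa v\ge0$ on the cell, and (3) holds at $y=\gamma(s)$.

*Proof.* For the inequality, put $z=\gamma(t)$ in (A.1) and let $t\to s$ within $Z$.

The map $(s,v)\mapsto\gamma(s)+vn(s)$ is locally Lipschitz. On $\{s\in Z,\ -b<v<a\}$ it is one-to-one, with Jacobian $1-\kappa v$. The graphs of $a$ and $-b$ are null sets, and so are their images. Apply the area formula to (2), with $\xi$ an arbitrary bounded multiple of $n$ on $\gamma(Z)$ and zero elsewhere. ∎

### Regularity of Flat Pieces

*Lemma 2.3.* Suppose that $0\in S$, that $B(0,100)$ is good, and that $\big|d(x)-|x_2|\big|\le\varepsilon$ on this disc. If $\varepsilon$ is below an absolute constant, then $S\cap\{|x_1|<1/12,\ |x_2|<1\}$ is the graph of a $C^{1,1}$ function on $(-1/12,1/12)$. Its curvature is bounded by an absolute constant, and its slope is uniformly $o(1)$ as $\varepsilon\to0$.

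*Proof.* Within the disc, $S$ lies in the strip $|x_2|\le\varepsilon$, and every point of the axis is within $\varepsilon$ of $S$.

*Step 1: the envelopes.* For $|t|\le1/4$, lower a unit disc centered on the line $x_1=t$ from height 2 until it touches $S$. Its center $z_t$ depends continuously on $t$ and has height $1+o(1)$. Its contact points are within $o(1)$ of $(t,0)$.

Let $I_t$ be the smallest closed interval containing the abscissas of these points. Let $\varphi_t$, defined on $[-1/2,1/2]$, describe the lower boundary of the disc, and put $\psi^+=\min_t\varphi_t$. The difference $\varphi_t-\varphi_{t'}$ is monotone and is nonpositive at both ends of $I_t$. Hence $\psi^+=\varphi_t$ on $I_t$.

The intervals $I_t$ cover $J=[-1/8,1/8]$. Indeed, for $s\in J$ the sets $\{t:\min I_t\le s\}$ and $\{t:\max I_t\ge s\}$ are closed, nonempty, and cover $[-1/4,1/4]$, so they meet. The intervals are also disjoint, since otherwise two of the discs would share a contact point, contrary to Lemma 2.1(a).

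Let $y,y'$ be contact points, with normals $n=z_t-y$ and $n'=z_{t'}-y'$. Lemma 2.1(b) and (A.1) give
$$|\langle n,y-y'\rangle|,\ |\langle n',y-y'\rangle|\le12|y-y'|^2.$$
Both normals are nearly vertical, so $|n-n'|\le C|y-y'|\le C'|y_1-y_1'|$. Apply this to the facing endpoints of two intervals. It shows that the function equal to $\varphi_t'$ on each $I_t$ is Lipschitz on $J$. That function is a.e. the derivative of $\psi^+$. So $\psi^+$ is $C^{1,1}$, with the stated bounds.

Construct $\psi^-$ in the same way from below. The part of $S$ in $J\times(-1,1)$ satisfies $\psi^-(x_1)\le x_2\le\psi^+(x_1)$. Put
$$w=\psi^+-\psi^-,\qquad Z^\pm=\{s\in J:(s,\psi^\pm(s))\in S\}.$$
Let $\kappa^\pm$ be the curvatures of the two graphs for the upward normal. Off $Z^\pm$ we have $\kappa^\pm=\pm1$.

*Step 2: where the envelopes agree.* We need two facts.

(i) $w=0$ on $Z^+\cap Z^-$. The empty discs of radius $1/24$ on both sides of a contact point exclude every other point of the strip on the same vertical.

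(ii) $w(y_1)=0$ if $y\in S\cap(J\times(-1,1))$ and $y\pm n\in V_y$ for a nearly vertical unit vector $n$. In that case the discs $B(y\pm n,1)$ belong to the two families of Step 1.

Now lower discs of radius 24 along the lines $x_1=\pm1/10$ until they touch $S$. By Lemma 2.1(b), (ii) applies at their contact points. So $w$ has zeros within $o(1)$ of $-1/10$ and of $1/10$.

*Step 3: comparison.* On $Z^+\cap\{w>0\}$ the cell is normal to the upper graph, and $a\ge1>b$ by (ii). If $\kappa^+\le-1/2$ at such a point where Lemma 2.2 holds, then

$$\tfrac23\inf h\le\int_0^av(1-\kappa^+v)h\,dv=\int_{-b}^0|v|(1-\kappa^+v)h\,dv<\tfrac13\sup h,$$

with the extremes taken over the good disc. This is impossible. So $\kappa^+>-1/2$ a.e. on $Z^+\cap\{w>0\}$. Likewise $\kappa^-<1/2$ a.e. on $Z^-\cap\{w>0\}$. Together with (i), this gives

$$\big(\sin\arctan(\psi^+)'-\sin\arctan(\psi^-)'\big)'=\kappa^+-\kappa^-\ge\tfrac12\quad\text{a.e. on }\{w>0\}.$$

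Thus $w'$ cannot pass from positive to negative on a component of $\{w>0\}$. No such component can lie between the two zeros of Step 2. Hence, for $|x_1|<1/12$ and $|x_2|<1$, the set $S$ lies on the graph of $\psi^+$.

Suppose it omitted part of that graph, and let $y\in S$ be an endpoint of a gap. A short tangent vector pointing into the gap would satisfy (A.1). The cell $V_y$ also contains a normal segment, contradicting Lemma 2.1(a). ∎

### Limits Under Magnification

Let $0\in U$ be a boundary point of $S$. Every sequence $r_j\downarrow0$ has a subsequence along which $d_{r_j}$ converges locally uniformly to the distance function of a closed set $T\ni0$. We call $T$ a *blow-up*. If $x$ has a unique nearest point $P_Tx$ in $T$, then its nearest points in $S_{r_j}$ converge to $P_Tx$. Any fixed disc is good for $h_r$ when $r$ is small.

*Lemma 2.4.* In case (I) of Proposition 5, the origin is regular.

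*Proof.* Every blow-up satisfies the conclusion of Lemma 2.1(b) for all $r$. To see this, apply that lemma to the points of $S_{r_j}$ nearest to $y+r'n$, where $r'<r$, and pass to the limit.

Next, a blow-up has no isolated points. Suppose that $T\cap B(y,4s)=\{y\}$. The sets $S_{r_j}\cap\bar B(y,3s)$ shrink to $y$ and have diameters $\delta_j>0$. Let $y_j,y_j'$ realize the diameter, and put $n_j=(y_j-y_j')/\delta_j$. For large $j$, $y_j+sn_j$ lies in the cell of $y_j$. Lemma 2.1(b) and (A.1), with $z=y_j'$, give $\delta_j\ge s/12$, a contradiction.

In case (I), choose $x_j$ with $u_{r_j}(x_j)\le1$, $|x_j|\to\infty$, and $x_j/|x_j|\to n$. By (1), the corresponding blow-up lies in $\{\langle y,n\rangle\le0\}$. Its cell at $0$ contains the ray in direction $n$, and hence the opposite ray too. So $T$ lies in the line $n^\perp$.

At an endpoint of a gap in this line, the cell would extend along the line into the gap, and hence also in the opposite direction. That point would be isolated. Thus $T=n^\perp$, and Lemma 2.3 applies to a rotation of $S_{r_j}$ for large $j$. ∎

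From now on we identify $\mathbf R^2$ with $\mathbf C$.

*Lemma 2.5.* In case (II) there is a $k\ge3$ such that all blow-ups are $k$-stars. Near the origin, $S\setminus\{0\}$ consists of $k$ regular arcs $te^{i\theta_j(t)}$, and
$$t\theta_j'(t)\to0,\qquad\theta_{j+1}(t)-\theta_j(t)\to2\pi/k\qquad(t\downarrow0).$$

*Proof.* Since $\rho$ is bounded, $u(x)\ge c|x|^2$ near $0$. Also $|Px|\ge u(x)/|x|$, and this ratio is nondecreasing along rays. Hence, for some $r_1>0$,

$$|Px|\ge c\min(|x|,r_1).\tag{A.3}$$

Let $T$ be a blow-up. By (A.3) and dominated convergence, $T$ satisfies (2) with constant weight for all continuous $\xi$ of compact support.

For each $s>0$ we have $\int_s^{2s}W(r_jt)\,dt/t\to0$. By Fatou's lemma, the integrand of $W$ for $T/t$ vanishes a.e., for a.e. $t$. As $\Phi'$ is strictly increasing below 1, taking $t$ large gives $q_T=0$ a.e. So $T$ is a cone. It is not the plane, because $G_0>0$. Its complementary sectors have openings less than $\pi$, because $u_T\ge c|x|^2$.

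Take such a sector, of opening $\vartheta$. Let $e$ be the direction of one boundary ray and $n$ the normal pointing into the sector. Since $T$ satisfies Lemma 2.1(b), a second sector, of opening $\vartheta'$, adjoins this ray. If $\xi$ vanishes on the rest of $T$, integration along the cells gives

$$\int\langle x-P_Tx,\xi(P_Tx)\rangle\,dx=\tfrac12\Big(\tan^2\frac\vartheta2-\tan^2\frac{\vartheta'}2\Big)\int_0^\infty t^2\langle\xi(te),n\rangle\,dt.\tag{A.4}$$

Hence $\vartheta=\vartheta'$. Continuing around the origin shows that $T$ is a $k$-star with $k\ge3$.

The set $\{u_T\le t\}$ is a regular polygon of area $2tk\tan(\pi/k)$. Therefore
$$G_0=\tfrac12h(0)\big(k\tan(\pi/k)-\pi\big),$$
which determines $k$.

So for every small $r$, $S_r$ is close to some $k$-star. Apply Lemma 2.3, at a fixed small scale, around the points of $S_r$ near the unit circle. There $S_r$ consists of exactly $k$ regular arcs, nearly radial and nearly equally spaced. This proves the remaining assertions. ∎

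### The Directions at a Junction

It remains to rule out a slow rotation of the star.

*Lemma 2.6.* In case (II), each $\theta_j(t)$ converges as $t\downarrow0$.

*Proof.* Put $\sigma_j(t)=|t\theta_j'(t)|$, and write $\sigma(y)$ for its value at the corresponding point $y$ of $S_r$. Define $\eta=\eta(r)>0$ by
$$\eta^2=r+\sum_j\int_{r/10}^{10r}\sigma_j(t)^2\,\frac{dt}t.$$
Then $\eta\to0$. All estimates below are for small $r$.

*Step 1: integrability.* By Lemma 2.3, on a fixed annulus the arcs of $S_r$ have uniformly bounded curvature, and their cells contain normal segments of a fixed length. The Jacobian $1-\kappa v$ is bounded for bounded $v$, and is at least $1/2$ for small $v$. At a point $y+vn$ of a cell, $|q_r|=|v||y|\sigma/\sqrt{1+\sigma^2}$. Integrating over thin tubes around the arcs in $1/2\le|y|\le1$ gives
$$W(r)\ge c\sum_j\int_{r/2}^r\sigma_j^2\,dt/t.$$
By Proposition 5 and Fubini's theorem,

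$$\int_0\eta(r)^2\,\frac{dr}r<\infty.\tag{A.5}$$

*Step 2: comparison with a cone.* Let $A=\{1\le|x|\le5\}$. The projections of its points have norms in $[1/3,6]$. Let $T$ be any union of $k$ rays with angles $\theta_j(r)+O(\eta)$. By the Cauchy–Schwarz inequality, the arcs of $S_r$ are within $O(\eta)$ of these rays for $1/10\le|y|\le10$.

Suppose that $x\in A$ lies outside strips of width $C\eta$ around the bisectors of $T$. Then $y=P_rx$ and $P_Tx$ lie on an arc and a ray with the same index. Since $x-y$ is normal to the arc,
$$|P_rx-P_Tx|\le C(\eta+\sigma(y)).$$
The cells cross the bisectors transversally, so within $A$ each cell meets the strips in length $O(\eta)$. Integrating along cells, and using $|q_r|\le C\sigma(y)$, we get

$$\int_A|P_r-P_T|=O(\eta),\qquad\int_A\big(q_r^2+|q_r|\,|P_r-P_T|\big)=O(\eta^2).\tag{A.6}$$

First take the angles of $T$ to be exactly $\theta_j(r)$. In (2) for $S_r$, let $\xi$ be normal to the $j$th ray, with size given by a fixed smooth bump supported near the point of norm 2 on that ray. On $A$ we have $h_r=h(0)+O(r)$. So (A.4) and (A.6) show that adjacent openings of $T$ differ by $O(\eta)$.

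Consequently (A.6) also holds for the $k$-star with a ray at angle $\phi$, whenever $\phi=\theta_1(r)+O(\eta)$. We mark the functions of that star with a superscript $\phi$.

*Step 3: rotation.* The derivative of $u_r$ with respect to the polar angle is
$$\omega_r=\langle ix,P_rx\rangle=-\langle x-P_rx,iP_rx\rangle.$$
Fix a smooth $\chi\ge0$, not identically zero, supported in $[1,2]$. Both $\chi(u_r)$ and $\chi(u_r-q_r)=\chi(|P_r|^2/2)$ vanish outside $A$, by (A.3) and closeness to a star.

Integration around circles gives $\int\chi(u_r)\omega_r=0$. Equation (2) with $\xi(y)=\chi(|y|^2/2)\,iy$ gives $\int\chi(u_r-q_r)\omega_r=O(r)$. Subtracting, and using Taylor's formula and (A.6), we find

$$\int\chi'(u_r)\,q_r\,\omega^\phi\,dx=O(\eta^2)\qquad\text{if }\phi=\theta_1(r)+O(\eta).\tag{A.7}$$

Let $H(r,\phi)=\int\chi(u_r)\omega^\phi\,dx=\int\chi(u_r(e^{i\phi}x))\,\omega^0(x)\,dx$. Its partial derivatives are continuous, and
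$$r\,\partial_rH=-\int\chi'(u_r)q_r\omega^\phi,\qquad\partial_\phi H=\int\chi'(u_r)\omega_r\omega^\phi.$$
As $r\to0$ and $\phi-\theta_1(r)\to0$, the second integral tends to
$$\int\chi'(u^0)(\omega^0)^2=\frac{2k}3\tan^3\frac\pi k\int_0^\infty\chi'(t^2/2)\,t^5\,dt<0.$$

For $\phi=\theta_1(r)$ we have $|u_r-u^\phi|=O(\eta)$ on $A$ and $\int\chi(u^\phi)\omega^\phi=0$. Thus $H(r,\theta_1(r))=O(\eta)$. It follows that $H(r,\cdot)$ has a unique zero $\phi(r)$ near $\theta_1(r)$, and that $\phi(r)=\theta_1(r)+O(\eta)$.

The implicit function theorem and (A.7) give $r\phi'(r)=O(\eta^2)$. By (A.5), $\phi(r)$ converges. So do $\theta_1$ and, by Lemma 2.5, the other angles. ∎

*Proof of Proposition 2.* By Proposition 5 and Lemmas 2.4–2.6, every boundary point of $S$ in $U$ is regular or a junction. No such point is a limit of interior points of $S$. Hence the interior of $S$ meets $U$ in a relatively open and closed set. This set is empty, because $U$ is connected and not contained in $S$. ∎

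### Lipschitz Continuity of the Curvature

Assume (4), and let $\gamma$ be a short regular arc of $S$ in $U$. For $z\in S$, $z\ne\gamma(s)$, put
$$Q(s,z)=\frac{2\langle n(s),z-\gamma(s)\rangle}{|z-\gamma(s)|^2}.$$
By (A.1), the functions $\alpha=1/a$ and $\beta=1/b$ are
$$\alpha(s)=\sup_zQ(s,z)_+,\qquad\beta(s)=\sup_z(-Q(s,z))_+.$$
They are bounded and lower semicontinuous. Differentiation and Taylor's formula give

$$|\partial_sQ|\le\frac{2|Q-\kappa(s)|}{|z-\gamma(s)|},\qquad Q(s,\gamma(t))=\frac{2\int_0^1(1-\tau)\langle n(s),\gamma''(s+\tau(t-s))\rangle\,d\tau}{\big|\int_0^1\gamma'(s+\tau(t-s))\,d\tau\big|^2}.\tag{A.8}$$

Write the left side of (3) as $F(s,\kappa,\alpha,\beta)$. By (4), $F$ is Lipschitz on bounded sets of arguments with $\alpha,\beta\ge0$, and on such sets

$$\partial_\kappa F\le-c<0,\qquad|\partial_\alpha F|\le C|\alpha-\kappa|,\qquad|\partial_\beta F|\le C|\beta+\kappa|.\tag{A.9}$$

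For example, $\partial_\alpha F=-\alpha^{-4}(\alpha-\kappa)\,h(\gamma+n/\alpha)$.

*Lemma 3.1.* The arc is $C^2$, and (3) holds at each of its points.

*Proof.* Let $\bar\kappa$ and $\underline\kappa$ be the essential upper and lower limits of $\kappa$ at $s_0$. Put
$$\alpha^*=\max(\alpha(s_0),\bar\kappa),\qquad\beta^*=\max(\beta(s_0),-\underline\kappa).$$
Use the second formula in (A.8) for $z$ near $\gamma(s_0)$ and the first for the other $z$. This gives $\limsup\alpha\le\alpha^*$ and $\limsup\beta\le\beta^*$ at $s_0$.

Choose $s_j\to s_0$ at which Lemma 2.2 holds, with $\kappa(s_j)\to\bar\kappa$. Since $\alpha\ge\kappa$ at these points and $\alpha$ is lower semicontinuous, $\alpha(s_j)\to\alpha^*$. Replacing $\beta(s_j)$ by $\max(\beta(s_j),\beta^*)$ removes a nonpositive part of the integral in (3). In the limit, and by the symmetric argument,
$$F(s_0,\bar\kappa,\alpha^*,\beta^*)\ge0\ge F(s_0,\underline\kappa,\alpha^*,\beta^*).$$

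By (A.9), $\bar\kappa=\underline\kappa$. As $s_0$ is arbitrary, $\kappa$ has a continuous version and $\gamma$ is $C^2$. Then $\alpha^*=\alpha(s_0)$ and $\beta^*=\beta(s_0)$. So $\alpha$ and $\beta$ are continuous, and (3) holds everywhere. ∎

*Proof of Proposition 3.* Extend $Q$ by $Q(s,\gamma(s))=\kappa(s)$. Fix $s_0$ in a compact subarc, and put
$$\kappa_0=\kappa(s_0),\qquad\mu(\ell)=\ell+\sup_{|s-s_0|\le\ell}|\kappa(s)-\kappa_0|,\qquad\Gamma(t)=t|t|.$$
Let $|s-s_0|\le\ell\le\ell_0/2$, with $\ell_0$ small. Compare the equations $F=0$ at $s$ and $s_0$, changing the arguments one at a time in the order $s,\kappa,\alpha,\beta$.

By (A.9), the last two changes are bounded by a constant times the increments of $\Gamma(\alpha-\kappa_0)$ and $\Gamma(\beta+\kappa_0)$. Since $\Gamma$ is odd and increasing,

$$|\kappa(s)-\kappa_0|\le C\ell+C\sup_{z\in S}\big|\Gamma(Q(s,z)-\kappa_0)-\Gamma(Q(s_0,z)-\kappa_0)\big|.$$

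Consider $z=\gamma(t)$ with $|t-s_0|\le\ell_0$, and put $L=\max(|t-s_0|,2\ell)$. Between $s_0$ and $s$, (A.8) gives $|Q-\kappa_0|\le C\mu(L)$. If $|t-s_0|\ge2\ell$, it also gives $|\partial_sQ|\le C\mu(L)/L$. In either case the term in the supremum is at most $C\ell\mu(L)^2/L$.

For all other $z$, that term is at most $C_1\ell$, with $C_1$ depending on $\ell_0$. It follows that $K=\sup_{\ell_1\le\ell\le\ell_0}\mu(\ell)/\ell$ satisfies
$$K\le C_2(\ell_0)+C\mu(\ell_0)K$$
for every $\ell_1\in(0,\ell_0)$, with $C$ independent of $\ell_0$.

By uniform continuity of $\kappa$, we can choose $\ell_0$ so that $C\mu(\ell_0)\le1/2$ for all $s_0$ in the subarc. Then $K\le2C_2(\ell_0)$ for every $\ell_1$, so $\kappa$ is Lipschitz. ∎

### Construction of the Examples

*Proof of Proposition 6.* Fix a smooth positive radial function $h_0$ on $\mathbf R^2$, equal to 1 for $|x|\le1$ and to $e^{-|x|^2}$ for $|x|\ge2$. Fix also a smooth $\zeta\ge0$, with compact support in $(0,1)$ and $\int v\zeta(v)\,dv=1$.

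Suppose that a closed set is locally a $C^{2,1}$ arc. Let $R$ be the left side of (3) along that arc, computed with $h_0$. By (A.8), $\alpha$ and $\beta$ are locally Lipschitz, and hence so is $R$. Choose a locally Lipschitz width $\delta>0$ with $2\delta\le\min(a,b)$, so that $|\kappa\delta|\le1/2$. Define

$$h_1(y+vn)=\frac{R_-\,\zeta(v/\delta)+R_+\,\zeta(-v/\delta)}{\delta^2(1-\kappa v)},\qquad|v|\le\delta,\tag{A.10}$$

and $h_1=0$ elsewhere. Here $R_\pm$ are the positive and negative parts of $R$. The function $h_1$ is nonnegative, and it is locally Lipschitz along the arc by (A.2). It contributes $-R$ to (3), so $h_0+h_1$ satisfies the balance equation.

(a) Necessity is in Proposition 4. For a closed $C^{2,1}$ curve, take $\delta$ constant and normalize $h_0+h_1$. This density satisfies (4). The area formula gives (2), and Proposition 1 shows that the curve is critical.

(b) Let $N\ge3$ be an integer. Choose $\Theta$ smooth on $(0,\infty)$, with $\Theta(r)=r^{-N}$ for $r\le1$ and $\Theta(r)=0$ for $r\ge2$. Put
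$$f(\lambda)=\lambda e^{i\Theta(|\lambda|)}\quad(\lambda\in\mathbf R\setminus\{0\}),\qquad f(0)=0.$$
This is a simple path, smooth away from $0$. Its speed near $0$ is at least $N|\lambda|^{-N}$, so its length there is infinite. Its trace $S$ accumulates at $0$ along every ray, so $V_0=\{0\}$.

We estimate $R$ at $f(r)$, $r>0$; the other arm is symmetric. For small $r$, put $\varepsilon=r^N$ and $x=f(r)(1+\varepsilon w)$. For bounded $w$, the condition $x\in S$ reads
$$\arg(1+\varepsilon w)+\varepsilon^{-1}\big(1-|1+\varepsilon w|^{-N}\big)\in\pi\mathbf Z.$$
The left side extends smoothly to $\varepsilon=0$, where it equals $N\operatorname{Re}w$. In these coordinates $S$ is therefore a smooth perturbation of equally spaced parallel lines.

By the implicit function theorem, $a/r^{N+1}$, $b/r^{N+1}$, and $\kappa r^{N+1}$ are smooth functions of $\varepsilon$. Their values at $0$ are $\pi/(2N)$, $\pi/(2N)$, and $0$. Hence
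$$R(r)=r^{2N+2}\mathcal R(r^N),\qquad\mathcal R\text{ smooth},\quad\mathcal R(0)=0.$$
For $r\ge3$ we have $R=e^{-r^2}(e^{-b^2}-e^{-a^2})/2$, and $\alpha,\beta$ are uniformly Lipschitz.

Take $\delta=c\min(r,1)^{N+1}$ with $c$ small, and write $m=\min(|x|,1)$. In the tube, $r=|Px|$ and $v$ have bounded gradients. So (A.10) gives

$$0\le h_1\le Cm^Ne^{-|x|},\qquad|\nabla h_1|\le Cm^{-1}e^{-|x|}.\tag{A.11}$$

Since $\min(m^N,t/m)\le t^{N/(N+1)}$, the function $h_1$ is Hölder of order $N/(N+1)$. As in (a), $f$ is critical for the normalization of $h_0+h_1$. It remains only to take $N$ large.

(c) For $(x,z)\in\mathbf R^2\times\mathbf R$, put
$$\tilde h(x,z)=h_0(x)\,e^{-z^2}+h_1(x)\,m\,e^{-m^2z^2}.$$
By (A.11), $\tilde h$ is positive, globally Lipschitz, and at most $Ce^{-|x|}(1+|z|)^{-N-1}$. In particular it has finite second moments.

It is even in $z$, and its planar marginal is proportional to $h_0+h_1$. The point of $S\times\{0\}$ nearest to $(x,z)$ is $(Px,0)$. So $S\times\{0\}$ is self-consistent for the normalization of $\tilde h$, and the path $(f,0)$ is critical by Proposition 1. For $p>3$, multiply by standard normal densities in the remaining coordinates. Taking $N\ge M$ completes the proof. ∎
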